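# The best Q-linear rate of gradient-span methods: the exponent 3/4 and a limited-memory common-directions method

Claude

*Autonomous unpublished manuscript*

**Abstract** On smooth strongly convex problems with condition number $\kappa$, accelerated methods converge R-linearly with factor $1-\Theta(\kappa^{-1/2})$. The known guarantees for reducing the objective gap at every single iteration have the much weaker form $1-\Theta(\kappa^{-1})$. We study the best dimension-free Q-linear factor of methods that move in the span of the gradients taken at their own iterates, and show that it is $1-\kappa^{-3/4+o(1)}$. For every large $\kappa$, we construct one function on $\ell_2$ on which all such methods have infinitely many iterations with factor at least $1-205\kappa^{-3/4}$. We then give a descent method that, after a warm-up of $O(\sqrt\kappa\log^{5/2}\kappa)$ iterations, attains the factor $1-\Omega(\kappa^{-3/4}\log^{-3/2}\kappa)$ at every iteration. The method needs the smoothness and strong convexity constants, and exact solutions of convex subproblems of dimension $O(\log\kappa)$. Exact minimization over the span of all previous gradients, in contrast, has worst-case factor $1-\Theta(\kappa^{-1})$.

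**Keywords** Smooth optimization · First-order method · Q-linear convergence · Lower bound

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathcal H}\ f(w),\tag{1}$$

where $\mathcal H$ is a real Hilbert space and $f$ is $\sigma$-strongly convex with a $\rho$-Lipschitz gradient. Let $\kappa=\rho/\sigma$, let $f^*$ be the optimal value, and put $\Delta_k=f(w_k)-f^*$. Following Nesterov [13] and Lee, Wang and Lin [9], we call $\{w_k\}$ a *first-order sequence* if

$$w_{k+1}\in w_0+\operatorname{span}(\nabla f(w_0),\dots,\nabla f(w_k))\quad\text{for all }k\ge0.\tag{2}$$

The limited-memory common-directions method of [9] generates such a sequence by searching low-dimensional subspaces. It has the optimal R-linear rate $\Delta_k=O((1-\kappa^{-1/2})^k)$. Its authors point out that, unlike the usual accelerated methods, it is also Q-linearly convergent,

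$$\Delta_{k+1}\le(1-\theta)\Delta_k,\tag{3}$$

although with a different rate: their sufficient decrease condition gives $\theta=1/\kappa$.

Must the two rates differ, and how large can $\theta$ be? We require (3) for all $k\ge k_0$, where $k_0$ may depend on $\kappa$ but not on the function or the dimension. Let $\theta^*(\kappa)$ be the supremum of the values that a method obeying (2) can guarantee in this sense. As in the meta algorithm of [9], only outer iterations are counted, so the method may use the restriction of $f$ to the affine space in (2) freely.

Classical results place $\theta^*(\kappa)$ between the orders $\kappa^{-1}$ and $\kappa^{-1/2}$. We show that neither is correct. For an absolute constant $c>0$ and all large $\kappa$,

$$c\,\kappa^{-3/4}(\ln\kappa)^{-3/2}\ \le\ \theta^*(\kappa)\ \le\ 205\,\kappa^{-3/4}.\tag{4}$$

The exponent has a simple explanation. Call the difference between $f(w_k)$ and the minimum of $f$ on the current subspace the *reserve*. A method can spend its reserve to keep descending while new gradients bring little progress. It turns out that a reserve of order $\Delta_k/\sqrt\kappa$ can always be maintained, whereas gradients taken with a larger reserve may reveal nothing new. Replenishing this reserve can take $\kappa^{1/4}$ iterations. The amount available per iteration is therefore of order $\kappa^{-3/4}\Delta_k$.

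### 1.1 Related work and our contributions

The optimal R-linear rate is classical [12, 13], and sharp oracle lower bounds are given in [5]. Accelerated methods contract a potential function by $1-\kappa^{-1/2}$ at each iteration [7], but that potential is not the objective gap.

For the gap itself, steepest descent with exact line search has the exact factor $((\kappa-1)/(\kappa+1))^2$ [3]. The worst-case analyses of nonlinear conjugate gradients in [2] do not improve on this order. Exact minimization over all previous gradients is studied in [4], and is the idealized form of the common-directions method of [15]. Kuruzov, Dorofeev and Gasnikov [8] recently analyzed which memories give exact subspace methods an accelerated R-linear rate. Their bound for a single iteration is again $1-1/\kappa$.

To our knowledge, no earlier result gives (3) for a sequence (2) with $\theta$ of larger order than $1/\kappa$, or excludes an eventual $\theta$ of order $\kappa^{-1/2}$. Theorems 1 and 2 improve both sides by a power of $\kappa$ and meet up to a logarithmic factor. Proposition 1 shows that greedy subspace minimization does not achieve the improvement, even with unlimited memory.

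We borrow several tools.

- The chain inside our hard function is the maximum-of-coordinates construction of [12], smoothed in the spirit of [6].
- Placing iterates at prescribed levels, and revising a gap estimate after a failure, recall level methods [10].
- Keeping new gradients orthogonal to a weighted sum of old ones is Nemirovski's device; see [11].
- The harmonic sum that controls our accumulated errors is analogous to the last-iterate argument of [14].

The new ingredients are a wall that hides the chain from all points with a large reserve, and a method that preserves its reserve by pushing two iterates apart.

### 1.2 Notations and assumptions

**Assumption 1** The function $f$ is $\sigma$-strongly convex and has a $\rho$-Lipschitz gradient, with $0<\sigma\le\rho$.

We scale $f$ so that $\rho=1$ and $\sigma=1/\kappa$. We denote the minimizer by $w^*$ and assume $w_0\ne w^*$. We use the standard inequality [13]

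$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.\tag{5}$$

Pairs $X=(a,b)\in\mathcal H^2$ have the norm $\|X\|^2=\|a\|^2+\|b\|^2$, and we write $\Phi(X)=\max\{f(a),f(b)\}$.

### 1.3 Organization

Section 2 gives the impossibility results. The method is described in Sect. 3 and analyzed in Sect. 4. Section 5 lists what remains open, and the appendix contains the proofs.

## 2 Limits on the Q-linear rate of first-order methods

The first result uses only (2). It holds even if the iterates are chosen with complete knowledge of $f$.

**Theorem 1** *Let $\kappa\ge2^{21}$. There is a function on $\ell_2$ satisfying Assumption 1 such that every first-order sequence with $w_0=0$ has*

$$\Delta_{k+1}\ge(1-205\kappa^{-3/4})\Delta_k>0\tag{6}$$

*for infinitely many $k$. For every $k_0$, there is also a finite-dimensional function satisfying Assumption 1 on which every such sequence satisfies (6) for some $k\ge k_0$.*

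The next result shows that a warm-up is unavoidable, and that exact minimization is far from optimal in the Q-linear sense.

**Proposition 1** *Let $\kappa\ge2^{21}$. There is a function on $\ell_2$ satisfying Assumption 1 such that, from $w_0=0$, the inequality $\Delta_{k+1}\ge(1-81/\kappa)\Delta_k>0$ holds*

1. *at $k=0$ for every first-order sequence, and*
2. *at every even $k$ if each $w_{k+1}$ minimizes $f$ over the affine space in (2).*

Both results come from one construction. Let $q=1/(\kappa-1)\le2^{-20}$, take an integer $M$ with $2\le M\le2q^{-1/4}$, and set

$$\beta=q^{1/4},\qquad\eta=2\sqrt{Mq},\qquad\gamma=(2M+1)\eta^2.$$

Then $\eta\le\beta$ and $\gamma\le48\sqrt q\le1/4$.

Split $y\in\ell_2$ into consecutive blocks $y^1,y^2,\ldots\in\mathbf R^M$, and let $y^{<i}$ collect the first $i-1$ blocks. Define

$$\phi_i(y)=\max\Big\{\beta\|y^{<i}\|-1,\ \max_{1\le j\le M}\big(-\eta y^i_j-2j\eta^2\big)\Big\}.$$

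We call the first term the wall and the others the chain pieces.

Let $u_i$ equal $1/\eta$ on block $i$ and zero elsewhere, so that $q\|u_i\|^2=1/4$. For a small $\tau>0$, put

$$c_i=\sum_{l<i}\tau^lu_l,\qquad m_i=-\frac12\sum_{l<i}\tau^{2l},$$

$$F_i(x)=m_i+\tau^{2i}\Big(\frac q2\|y\|^2+\phi_i(y)\Big)\quad\text{with }y=\frac{x-c_i}{\tau^i}.$$

The function $F=\sup_{i\ge1}F_i$ is $q$-strongly convex and bounded on bounded sets. Our objective is its Moreau envelope

$$f(w)=\min_x\ F(x)+\tfrac12\|w-x\|^2.\tag{7}$$

By standard properties of the envelope [1], $\nabla f(w)=w-x$ for the minimizer $x$ in (7), this gradient is 1-Lipschitz, and $f$ is strongly convex with modulus $q/(1+q)=1/\kappa$.

**Lemma 1** *If $\tau$ is small enough, then $f(c_i)\le m_i$ for all $i$. Moreover, the following hold whenever $w^i_M=0$ and $w$ vanishes on all blocks after the $i$th.*

1. *$\nabla f(w)$ vanishes on those later blocks, and $\nabla f(w)^i_{j+1}=0$ if $w^i_j=w^i_{j+1}=0$.*
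2. *$f(w)\ge m_i-\gamma\tau^{2i}$.*
3. *If $w^i=0$ and $\nabla f(w)^i\ne0$, then $f(w)\le m_i+3\sqrt q\,\tau^{2i}$.*

Thus block $i$ can be discovered only from a level close to $m_i$, and no much lower level is available until the whole block has been crossed.

## 3 Limited-memory method with a nearly optimal Q-linear rate

From now on, assume $\kappa\ge2^{30}$. This can always be arranged by decreasing $\sigma$. Fix

$$\Lambda=\lceil256\ln\kappa\rceil,\qquad\epsilon=2^{-13}\kappa^{-1/2},\qquad\theta=2^{-13}\Lambda^{-3/2}\sqrt{\epsilon/\kappa}.\tag{8}$$

Note that $\kappa\epsilon\ge4$. The constants are not optimized.

Let $\xi=\nabla f(w_0)/\|\nabla f(w_0)\|$. The *width* of a pair $X=(a,b)$ is $W(X)=\langle\xi,a-b\rangle$. For a pair $Y$ of positive width and $h>0$, define

$$\Psi_{Y,h}(X)=\ln\frac{W(X)}{W(Y)}-\frac{\|X-Y\|^2}{2h},$$

with value $-\infty$ if $W(X)\le0$.

The method produces its iterates two at a time, by maximizing this concave function on a level set. If the resulting pair is wide, its midpoint is much lower. If it is narrow and the multipliers are small, the slope at the pair is steep, and a gradient step is much lower. In both cases there is a reserve.

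The state consists of a *center* $Y$, which is a pair of earlier iterates, a gap estimate $\Gamma$, a budget $E$, and the best point $z$ found so far. No gradient is evaluated at $z$. Given the state, put

$$h=128\Lambda\kappa E,\qquad p=\big\lceil\sqrt{128h/\Gamma}\,\big\rceil=\big\lceil128\sqrt{\Lambda\kappa E/\Gamma}\,\big\rceil.\tag{9}$$

A *sweep* with decrement $\delta\ge0$ consists of rounds $j=1,\dots,2\Lambda p$. If $w_k$ is the latest iterate, round $j$ computes

$$X_j=(a_j,b_j)=\arg\max\big\{\Psi_{Y,h}(a,b):\ a,b\in\mathcal A_j,\ f(a)\le f(w_k)-\delta,\ f(b)\le f(w_k)-2\delta\big\}\tag{10}$$

on an affine space $\mathcal A_j$ specified below. It sets $w_{k+1}=a_j$ and $w_{k+2}=b_j$, evaluates the gradients at these two points, and replaces $z$ by the minimizer of $f$ on $\mathcal A_j$.

Let $\alpha_j',\alpha_j''$ be the multipliers of the two inequalities in (10), and put

$$\alpha_j=\alpha_j'+\alpha_j'',\qquad e_j=\big(\alpha_j'\nabla f(a_j),\,\alpha_j''\nabla f(b_j)\big)-\nabla\Psi_{Y,h}(X_j).\tag{11}$$

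By the optimality conditions, both components of $e_j$ are orthogonal to $\mathcal A_j$.

The *class* of round $j$ is the least integer $r\ge0$ with $\alpha_j\Gamma\le32\cdot2^r$. Rounds of class 0 are called *steep*. The steep rounds of a sweep are divided, in order, into *groups* of $p$. The sweep *succeeds* if it has at least $\Lambda p$ steep rounds, and *fails* otherwise.

### 3.1 Choice of the common directions

At round $j$, the *stored pairs* are:

- $X_0:=Y$;
- the latest pair of each class in the current sweep;
- the last pair of the latest completed group in the current sweep.

Let $\mathcal A_j$ be the smallest affine space that contains $w_k$, $z$ and the components of the stored pairs, and is parallel to:

- $\xi$ and the gradients at the components of the stored pairs;
- the two components of $\sum e_i$, summed over the current incomplete group;
- the two components of $v=\sum\alpha_ie_i/\|e_i\|^2$, summed over the earlier nonsteep rounds of the sweep with $e_i\ne0$.

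By induction, $\mathcal A_j$ lies in the affine space in (2). Hence the iterates form a first-order sequence. The subproblems use only the restriction of $f$ to $\mathcal A_j$, and $f(z)$ never increases.

**Algorithm 1: Common-directions method with a reserve**

1. Find $t>0$ with $f(w_0-t\xi)=f(w_0)$, and set $w_1=w_0-t\xi$.
2. Set $Y=(w_0,w_1)$, $z=w_0-\nabla f(w_0)$ and $E=\Gamma=\Gamma_0:=\kappa\|\nabla f(w_0)\|^2/2$. Begin the warm-up.
3. Repeat the following.
   - Run a sweep, with $\delta=0$ during the warm-up and $\delta=\theta\Gamma$ afterwards.
   - If it fails, set $\Gamma\leftarrow\Gamma/4$. During the warm-up, also reset $Y\leftarrow(w_0,w_1)$ and $E\leftarrow\Gamma$.
   - If it succeeds, let $Y^+$ be a pair $X_j$, $j\ge1$, with the largest value of $\Psi_{Y,h}$. Set $Y\leftarrow Y^+$ and $E\leftarrow\max\{E/2,\epsilon\Gamma\}$. If now $E=\epsilon\Gamma$, end the warm-up permanently.

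## 4 Convergence analysis

The main quantity is the gain available from the center in the whole space, including directions not yet discovered:

$$R_Y(h)=\sup\{\Psi_{Y,h}(X):X\in\mathcal H^2,\ \Phi(X)\le\Phi(Y)\}.$$

At the start of a sweep, let $\ell$ be the value of the latest iterate, and let $\ell'=\ell-4\Lambda p\delta$ be the value planned for the end. We call the sweep *admissible* if

$$\Phi(Y)-f^*\le\Gamma,\qquad\epsilon\Gamma\le E\le\Gamma,\tag{12}$$

$$\ell\le\Phi(Y),\qquad\ell'\ge\Phi(Y)-\min\{E,\Gamma/16\},\qquad\ell'\ge f(z)+\Gamma/\kappa,\tag{13}$$

$$R_Y(h)\le\Lambda E/\Gamma.\tag{14}$$

**Lemma 2** *Under Assumption 1, an admissible sweep has the following properties.*

1. *Each problem (10) has a solution, at which both inequalities are active. Every class is at most $2\log_2\kappa$.*
2. *If the sweep fails, then $\Phi(Y)-f^*\le\Gamma/4$.*
3. *If it succeeds, then $\Psi_{Y,h}(Y^+)\ge R_Y(h)-35E/\Gamma$, and at its end $f(z)\le\Phi(Y)-32\epsilon\Gamma$.*

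A successful sweep thus restores the reserve and performs an inexact proximal step on the log-width. The next lemma implies that the errors of these steps accumulate only logarithmically.

**Lemma 3** *Let $Y,Y^+$ have positive width. If $\Phi(Y^+)\le\Phi(Y)$ and $\Psi_{Y,h}(Y^+)\ge R_Y(h)-\zeta$, then*

$$R_{Y^+}(H)\le\frac H{H+h}R_Y(H+h)+\zeta\quad\text{for all }H>0.$$

**Theorem 2** *Suppose that Assumption 1 holds with known constants, that $\kappa\ge2^{30}$, and that all subproblems are solved exactly. Then Algorithm 1 generates a first-order sequence using affine spaces of dimension $O(\log\kappa)$. There is $k_0=O(\sqrt\kappa\log^{5/2}\kappa)$ such that $f(w_k)=f(w_0)$ for $k\le k_0$ and*

$$\Delta_{k+1}\le(1-\theta)\Delta_k\quad\text{for all }k\ge k_0,$$

*where $\theta=\Theta(\kappa^{-3/4}\log^{-3/2}\kappa)$ is given by (8). All implied constants are absolute.*

Theorems 1 and 2 together give (4).

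## 5 Conclusions

For sequences satisfying (2), the best dimension-free Q-linear rate has exponent $3/4$. The difference between the two rates noted in [9] is therefore unavoidable, although the Q-linear rate can be improved by a power of $\kappa$.

Algorithm 1 is a theoretical construction: its constants are large, it assumes exact subproblem solutions, and we do not obtain the optimal R-linear rate for it. We leave open whether the logarithm in (4) can be removed, and whether one method can attain both optimal exponents.

## A Proofs

### A.1 Proof of Lemma 1

**I. Separation of scales.** Let $\omega=\min\{q/\eta,\beta/16\}$. Fix $i$ and write $y=(x-c_i)/\tau^i$. The $O(\cdot)$ terms below depend only on $q$ and $M$.

For $l>i$, the vector $u=(c_l-c_i)/\tau^i$ equals $u_i+O(\tau)$. Since $\phi_l\le\|\cdot\|$,

$$\frac{F_l(x)-m_i}{\tau^{2i}}\le-\frac12+\frac q2\|y-u\|^2+\tau\|y-u\|.$$

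Hence, for small $\tau$,

$$\frac{F_l(x)-m_i}{\tau^{2i}}\le\frac q2\|y\|^2-\frac38-q\langle u_i,y\rangle+\omega(1+\|y\|)\quad\text{for all }l>i\text{ and all }x.\tag{15}$$

For $l<i$ and $\|y\|\le q^{-1/2}$, we have $(x-c_l)/\tau^l=u_l+O(\tau)$. As $\phi_l(u_l)=-1$, this gives $F_l(x)=m_l-\tau^{2l}(7/8+O(\tau))$. On the other hand, $m_i-\tau^{2i}=m_l-\tau^{2l}(1/2+O(\tau))$. Hence, for small $\tau$,

$$F_l(x)<m_i-\tau^{2i}\quad\text{if }l<i\text{ and }\|y\|\le q^{-1/2}.\tag{16}$$

Using (15) and (16) at $y=0$, together with $\phi_i(0)\le0$, we get $f(c_i)\le F(c_i)\le m_i$.

**II. The proximal point.** Let $w$ be as in the lemma, and let $x$ minimize $\max_{l\le i}F_l+\frac12\|w-\cdot\|^2$.

Every piece of this maximum is $\frac q2\|x\|^2$ plus a function of $x^{<i}$, except that the $j$th chain piece of $F_i$ has the additional term $-\tau^i\eta x^i_j$. By optimality, $x$ vanishes after block $i$ and

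$$(1+q)x^i_j=w^i_j+\tau^i\eta\pi_j,$$

where $\pi_j\in[0,1]$ is zero unless the $j$th chain piece attains the maximum.

In particular, $w^i_j=0$ implies $0\le y^i_j\le\eta$. If $w^i_j=w^i_{j+1}=0$, then piece $j$ of $\phi_i$ is at least $-(2j+1)\eta^2$, while piece $j+1$ is at most $-(2j+2)\eta^2$. So $\pi_{j+1}=0$ and $x^i_{j+1}=0$. Also, $w^i_M=0$ gives $\phi:=\phi_i(y)\ge-\gamma$.

We next show that the later functions do not affect $x$. By the definitions of $\omega$ and $\phi_i$,

$$-q\langle u_i,y\rangle+\omega\|y^i\|\le\frac q\eta\sum_j\big(|y^i_j|-y^i_j\big)\le\frac{2qM}{\eta^2}(\phi+\gamma)=\frac{\phi+\gamma}2,$$

and $\omega(1+\|y^{<i}\|)\le(\phi+2)/16$. Thus the right-hand side of (15) is at most

$$\frac q2\|y\|^2-\frac14+\frac\gamma2+\frac9{16}\phi\le\frac q2\|y\|^2+\phi,$$

where we used $\phi\ge-\gamma$ and $\gamma\le1/4$. So $F_l(x)\le F_i(x)$ for all $l>i$.

Since $F\ge\max_{l\le i}F_l$ with equality at $x$, the point $x$ also solves (7). Item 1 follows from $\nabla f(w)=w-x$, and item 2 from $f(w)\ge F_i(x)$.

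**III. The level of discovery.** Under the hypothesis of item 3, we have $\pi_1>0$ and $\pi_j=0$ for $j>1$. So $F(x)=F_i(x)$ and $\phi\le0$. The wall then forces $\|y^{<i}\|\le1/\beta$, which gives $\|y\|^2\le2q^{-1/2}$.

By (16), no $F_l$ with $l<i$ is active at $x$. Since $\phi_i$ is $\beta$-Lipschitz,

$$\|w-x\|\le\tau^i(q\|y\|+\beta)\le2\beta\tau^i.$$

Therefore $f(w)=F_i(x)+\frac12\|w-x\|^2\le m_i+\tau^{2i}(\sqrt q+2\sqrt q)$. □

### A.2 Proof of Theorem 1

Take $M=\lceil q^{-1/4}\rceil+1$. By Lemma 1,

$$f^*\le f(c_{i+1})\le m_i-\tau^{2i}/2.\tag{17}$$

Item 1 shows that if $w$ is supported on the first $n$ coordinates, then $\nabla f(w)$ is supported on the first $n+1$.

Fix $i$. Suppose first that all gradients $\nabla f(w_k)$ are supported on the first $i-1$ blocks. Then item 2 and (17) give $\Delta_k\ge\tau^{2i}/4$ for all $k$, so (6) holds infinitely often.

Otherwise, let $k\ge(i-1)M$ be the first index at which the gradient leaves these blocks. Item 3 applies to $w_k$, and item 2 applies to $w_k,\dots,w_{k+M-1}$. All these iterates have positive gaps. With $g=(m_i-f^*)/\tau^{2i}\ge1/2$,

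$$\frac{\Delta_{k+M-1}}{\Delta_k}\ge\frac{g-\gamma}{g+3\sqrt q}\ge1-102\sqrt q\ge e^{-204\sqrt q}.$$

This ratio is a product of $M-1\ge q^{-1/4}$ one-step ratios. One of them is at least $1-204q^{3/4}\ge1-205\kappa^{-3/4}$. Letting $i\to\infty$ proves the first claim.

For the second claim, choose $i$ with $(i-1)M\ge k_0$ and restrict $f$ to the first $i$ blocks. Inequality (17) still holds for this $i$, and the gradients used above are unchanged by item 1. The same argument therefore applies. □

### A.3 Proof of Proposition 1

Take $M=2$, so that $\gamma=40q$. No finitely supported point is optimal, by Lemma 1 and (17).

Under exact minimization, induction shows that $w_k$ minimizes $f$ over the first $k$ coordinates, and that $\nabla f(w_k)$ is a nonzero multiple of the next coordinate vector. For $k=2(i-1)$, Lemma 1 gives

$$f(w_k)\le f(c_i)\le m_i,\qquad f(w_{k+1})\ge m_i-40q\tau^{2i}.$$

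For $i=1$, these inequalities hold for every first-order sequence. By (17), the ratio of the gaps is at least $1-80q\ge1-81/\kappa$. □

### A.4 Proof of Lemma 2

Write $\Psi=\Psi_{Y,h}$, $\Psi_j=\Psi(X_j)$, $W_j=W(X_j)$ and $Y=X_0=(a_0,b_0)$. By (12), the level set $\mathcal L=\{f\le\Phi(Y)\}$ has diameter at most $D=\sqrt{8\kappa\Gamma}$. So $\mathcal L^2$ has diameter at most $4\sqrt{\kappa\Gamma}$.

**I. The constraints are active.** Suppose they were active in the preceding rounds. By (13), the pair $(z+t\xi,z)$ is strictly feasible for small $t>0$. The feasible set is compact, so (10) has a solution and multipliers.

Suppose $\alpha_j'=0$. Then $a_j=a_0+h\xi/W_j$. Both $h/W_j$ and $W_j$ are at most $D$, so $x:=h/D^2\le1$. The point $a=a_0+h\xi/(2D)$ lies between $a_0$ and $a_j$, hence in $\mathcal L$. Since $W(Y)\le D$,

$$R_Y(h)\ge\Psi(a,b_0)\ge\ln(1+x/2)-x/8\ge x/4=4\Lambda E/\Gamma.$$

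This contradicts (14). The same argument shows $\alpha_j''>0$. Both constraints are therefore active.

**II. Basic inequalities.** Put $d_0=0$ and $d_j=\Phi(Y)-f(b_j)$ for $j\ge1$. This sequence is nondecreasing, and $d_j\le\min\{E,\Gamma/16\}$ by (13).

Convexity, (11) and $\langle e_j,X_j-Y\rangle=0$ give, for every $X=(a,b)$,

$$\alpha_j'(f(a)-f(a_j))+\alpha_j''(f(b)-f(b_j))\ge\langle\nabla\Psi(X_j),X-X_j\rangle+\langle e_j,X-Y\rangle.\tag{18}$$

Strong concavity of $\Psi$ gives

$$\langle\nabla\Psi(X_j),X-X_j\rangle\ge\Psi(X)-\Psi_j+\frac{\|X-X_j\|^2}{2h}.\tag{19}$$

Let $X_i$ be stored at round $j$. Its gradients are parallel to $\mathcal A_j$, and so are the components of $\nabla\Psi(X_j)$. Hence the parts of $\nabla f(a_j)-\nabla f(a_i)$ and $\nabla f(b_j)-\nabla f(b_i)$ orthogonal to $\mathcal A_j$ are the components of $e_j$ divided by $\alpha_j'$ and $\alpha_j''$, respectively.

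Using (5) in place of convexity therefore adds at least $\|e_j\|^2/(2\alpha_j)$ to the right-hand side of (18) at $X=X_i$. There the left-hand side is at most $\alpha_j(d_j-d_i)$, and $\langle e_j,X_i-Y\rangle=0$. With (19), we obtain

$$\frac{\|e_j\|^2}{2\alpha_j}+\frac{\|X_j-X_i\|^2}{2h}\le\Psi_j-\Psi_i+\alpha_j(d_j-d_i).\tag{20}$$

Taking $i=0$ and using (9) and (14),

$$\frac{\|X_j-Y\|}h\le\frac{\sqrt{1+\alpha_j\Gamma/\Lambda}}{8\sqrt{\kappa\Gamma}}.\tag{21}$$

Now let $u\in\mathcal L$ and $Z=(u,u)$. Since $W(Z)=0$,

$$\langle\nabla\Psi(X_j),Z-X_j\rangle=-1-\langle X_j-Y,Z-X_j\rangle/h.$$

Together with (18), (21) and $f(a_j)\ge f(b_j)$, this gives

$$\alpha_j(f(b_j)-f(u))\le1+\tfrac12\sqrt{1+\alpha_j\Gamma/\Lambda}+\langle e_j,Y-Z\rangle.\tag{22}$$

For $u=z$, the last term vanishes and the left-hand side is at least $\alpha_j\Gamma/\kappa$. This forces $\alpha_j\Gamma<\kappa^2$, which completes item 1.

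**III. Counting the nonsteep rounds.** Suppose $\Phi(Y)-f^*>\Gamma/4$, so that $f(b_j)-f^*\ge3\Gamma/16$. Let $N$ be the set of nonsteep rounds.

For $j\in N$, we have $\alpha_j\Gamma>32$, and hence $1+\frac12\sqrt{1+\alpha_j\Gamma/\Lambda}\le\alpha_j\Gamma/16$. Applying (22) with $Z=(w^*,w^*)$ yields

$$\langle e_j,Y-Z\rangle\ge\alpha_j\Gamma/8.$$

In particular, $e_j\ne0$. Each term of $v$ is orthogonal to the preceding partial sum, so at the end of the sweep $\|v\|^2=\sum_{j\in N}\alpha_j^2/\|e_j\|^2$. It follows that $\|v\|^2\Gamma/8\le\langle v,Y-Z\rangle\le4\sqrt{\kappa\Gamma}\,\|v\|$, and therefore

$$\sum_{j\in N}\frac{\alpha_j^2}{\|e_j\|^2}\le\frac{1024\kappa}\Gamma.\tag{23}$$

Fix a class $r\ge1$ and put $A=32\cdot2^r/\Gamma$. Sum (20) over consecutive members of this class, starting from $X_0$. This gives $\sum\|e_j\|^2/(2\alpha_j)\le\Lambda E/\Gamma+AE$.

Since $\alpha_j>A/2$ within the class, its contribution to $\sum\|e_j\|^2/\alpha_j^2$ is at most $(4+2^{-r}\Lambda/8)E$. Summing over the classes,

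$$\sum_{j\in N}\frac{\|e_j\|^2}{\alpha_j^2}\le(8\log_2\kappa+\Lambda/8)E\le\Lambda E.\tag{24}$$

By (23), (24) and the Cauchy–Schwarz inequality, $|N|\le32\sqrt{\Lambda\kappa E/\Gamma}\le p$. So the sweep succeeds, which proves item 2.

**IV. Accuracy of a successful sweep.** Put $\hat\Psi_j=\Psi_j+32d_j/\Gamma$. For a steep round $j$ and a stored pair $X_i$, (20) gives

$$\frac\Gamma{64}\|e_j\|^2+\frac{\|X_j-X_i\|^2}{2h}\le\hat\Psi_j-\hat\Psi_i.\tag{25}$$

Thus $\hat\Psi_j$ is nondecreasing along the steep rounds. It starts from $\hat\Psi_0=0$ and is at most $(\Lambda+32)E/\Gamma\le2\Lambda E/\Gamma$.

Hence it increases by at most $2E/\Gamma$ across one of the first $\Lambda$ groups. Call this group $J$. The increase is measured from $X_s$, the last pair of the preceding group, or $X_0$ if there is none.

The pair $X_s$ is stored throughout $J$, and each $e_j$ is orthogonal to the preceding partial sum in $J$. For $\bar e=p^{-1}\sum_{j\in J}e_j$, (25) and (9) therefore give

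$$\|\bar e\|^2\le\frac{128E}{\Gamma^2p^2}\le\frac E{\Gamma h},\qquad\frac{\|X_j-X_s\|^2}{2h}\le\frac{2E}\Gamma\quad(j\in J).$$

Let $X\in\mathcal L^2$ and $j\in J$. The left-hand side of (18) is at most $\alpha_jd_j\le32E/\Gamma$. We also have $\langle e_j,X_s-Y\rangle=0$ and $\|X-X_j\|^2\ge\frac12\|X-X_s\|^2-\|X_j-X_s\|^2$. So (18) and (19) give

$$\Psi(X)\le\Psi_j+\frac{34E}\Gamma-\langle e_j,X-X_s\rangle-\frac{\|X-X_s\|^2}{4h}.$$

Averaging over $J$ and maximizing the last two terms over $X$, we find

$$\Psi(X)\le\Psi(Y^+)+\frac{34E}\Gamma+h\|\bar e\|^2\le\Psi(Y^+)+\frac{35E}\Gamma.$$

**V. The reserve.** Take any steep round $j$. By (21), $\|X_j-Y\|/h\le1/(2D)\le1/(2W_j)$. The part of $\nabla f(a_j)$ parallel to $\mathcal A_j$ equals $(\xi/W_j-(a_j-a_0)/h)/\alpha_j'$, so its norm is at least $\Gamma/(64W_j)$.

Compare $a_j$ first with the gradient step from $a_j$ within $\mathcal A_j$, and then with the midpoint of $a_j$ and $b_j$. Smoothness and strong convexity give

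$$f(a_j)-\min_{\mathcal A_j}f\ge\max\Big\{\frac{\Gamma^2}{2^{13}W_j^2},\ \frac{W_j^2}{8\kappa}\Big\}\ge\frac\Gamma{256\sqrt\kappa}=32\epsilon\Gamma.$$

Since $f(a_j)\le\Phi(Y)$ and $f(z)$ never increases, item 3 follows. □

### A.5 Proof of Lemma 3

For every $X$,

$$\frac{\|X-Y\|^2}{H+h}\le\frac{\|X-Y^+\|^2}H+\frac{\|Y^+-Y\|^2}h.$$

Since $\Phi(Y^+)\le\Phi(Y)$, this implies $R_{Y^+}(H)+\Psi_{Y,h}(Y^+)\le R_Y(H+h)$.

Let $t=h/(H+h)$. If $\Phi(X)\le\Phi(Y)$, then the same is true of $Y+t(X-Y)$. Concavity of the logarithm gives

$$\Psi_{Y,h}(Y+t(X-Y))\ge t\,\Psi_{Y,H+h}(X).$$

Thus $R_Y(h)\ge tR_Y(H+h)$, and so $\Psi_{Y,h}(Y^+)\ge tR_Y(H+h)-\zeta$. Substituting this into the first bound proves the lemma. □

### A.6 Proof of Theorem 2

We show by induction that every sweep is admissible. Consider a sweep, and assume that all earlier ones were admissible.

The inequality $\Phi(Y)-f^*\le\Gamma$ holds initially by strong convexity. It is preserved because $\Phi(Y)$ never increases and Lemma 2 justifies each reduction of $\Gamma$. The updates also preserve $E\ge\epsilon\Gamma$.

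**I. Conditions (12) and (13).** During the warm-up, $E\le\Gamma$ and all iterates have value $f(w_0)$. Moreover, $f(z)\le f(w_0)-\Gamma_0/\kappa$. So both conditions hold.

After the warm-up, (8) and (9) show that the planned decrease in a sweep satisfies

$$\tfrac1{16}\sqrt{\epsilon\Gamma E}\le4\Lambda p\,\theta\Gamma\le\tfrac18\sqrt{\epsilon\Gamma E}.\tag{26}$$

Call the sweeps that follow one success, up to and including the next, a *phase*. Within a phase, $Y$ and $E$ are fixed. We claim that each phase after the warm-up begins with

$$0\le\Phi(Y)-\ell\le E/2,\qquad\Phi(Y)-f(z)\ge16E.\tag{27}$$

For the first such phase, $\Phi(Y)=\ell$ and $E=\epsilon\Gamma$, so (27) follows from Lemma 2.

Assume (27) at the start of a phase. Each of its sweeps has $\Gamma\ge\Phi(Y)-f^*\ge16E$. The upper bound in (26) starts at no more than $E/8$ and halves after each failure, so the total planned decrease in the phase is at most $E/4$. Hence

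$$\ell'\ge\Phi(Y)-E,\qquad\ell'-f(z)\ge15E\ge\Gamma/\kappa.$$

This proves (12) and (13).

At the success that ends the phase, put $E^+=\max\{E/2,\epsilon\Gamma\}$. The value $\Phi(Y^+)$ exceeds that of the latest iterate by at most $E/4\le E^+/2$. By Lemma 2,

$$\Phi(Y^+)-f(z)\ge\max\{16E,32\epsilon\Gamma\}-E=32E^+-E\ge16E^+.$$

So (27) holds for the next phase.

**II. Condition (14).** Let $Y_1=(w_0,w_1),Y_2,\dots,Y_n=Y$ be the centers since the last reset, or since the start if there was none. Let $E_1,\dots,E_n=E$ be their budgets. For $i<n$, let $\Gamma_i\ge\Gamma$ be the gap estimate in the successful sweep with center $Y_i$. Put

$$S_i=E_i+\dots+E_n,\qquad H_i=128\Lambda\kappa S_i.$$

Lemmas 2 and 3 give

$$\frac{R_{Y_{i+1}}(H_{i+1})}{S_{i+1}}\le\frac{R_{Y_i}(H_i)}{S_i}+\frac{35E_i}{\Gamma_iS_{i+1}}\qquad(i<n).\tag{28}$$

Smoothness gives $W(Y_1)\ge2\|\nabla f(w_0)\|$, and the initial level set has diameter at most $2\kappa\|\nabla f(w_0)\|$. So $R_{Y_1}(H_1)\le\ln\kappa$. Also $S_1\ge E_1\ge\Gamma$.

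We need two bounds on $S_i$ for $i<n$. First, $E_i\le2E_{i+1}$ gives $S_i\le3S_{i+1}$.

Second, we bound the three kinds of budgets in $S_i$. Those of successful warm-up sweeps halve each time, so they sum to at most $2\Gamma_i$. The current one satisfies $E_n\le\Gamma_i$. By (26), every other budget $E_l$ belongs to a sweep that lowered $f$ by at least $\sqrt\epsilon\,E_l/16$, and these decreases total at most $\Gamma_i$. Therefore

$$S_i\le(3+16/\sqrt\epsilon)\,\Gamma_i\le\kappa\Gamma_i.$$

Using both bounds and $\Gamma/E\le1/\epsilon\le\kappa/4$,

$$\sum_{i<n}\frac{E_i}{\Gamma_iS_{i+1}}\le3\sum_{i<n}\frac{S_i-S_{i+1}}{S_i}\min\Big\{\frac1\Gamma,\frac\kappa{S_i}\Big\}\le3\int_E^\infty\min\Big\{\frac1\Gamma,\frac\kappa s\Big\}\frac{ds}s=\frac3\Gamma\Big(1+\ln\frac{\kappa\Gamma}E\Big)\le\frac{6\ln\kappa}\Gamma.$$

Summing (28) now gives $R_Y(h)\le211(\ln\kappa)E/\Gamma\le\Lambda E/\Gamma$. This completes the induction.

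**III. Rate, dimension and warm-up.** By Lemma 2, every iteration after the warm-up satisfies

$$f(w_k)-f(w_{k+1})=\theta\Gamma\ge\theta\Delta_k.$$

There are $O(\log\kappa)$ classes, so $\dim\mathcal A_j=O(\log\kappa)$.

During the warm-up, $\Gamma\ge f(w_0)-f^*\ge\Gamma_0/\kappa$, so there are at most $\log_4\kappa$ resets. Between resets, $E/\Gamma$ starts at 1 and halves after each success until the warm-up ends. By (9), the lengths $4\Lambda p$ of these sweeps sum to $O(\Lambda^{3/2}\sqrt\kappa)$. Hence $k_0=O(\sqrt\kappa\log^{5/2}\kappa)$. □

## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
2. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
3. de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett. **11**, 1185–1199 (2017)
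4. Drori, Y., Taylor, A.B.: Efficient first-order methods for convex minimization: a constructive approach. Math. Program. **184**, 183–220 (2020)
5. Drori, Y., Taylor, A.: On the oracle complexity of smooth strongly convex minimization. J. Complex. **68**, 101590 (2022)
6. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complex. **31**, 1–14 (2015)
7. Karimi, S., Vavasis, S.: A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent. Preprint (2017)
8. Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026)
9. Lee, C.-p., Wang, P.-W., Lin, C.-J.: Limited-memory common-directions method for large-scale optimization: convergence, parallelization, and distributed optimization. Math. Program. Comput. **14**, 543–591 (2022)
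10. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
11. Narkiss, G., Zibulevsky, M.: Sequential subspace optimization method for large-scale unconstrained problems. Tech. rep., Technion (2005)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
13. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer (2004)
14. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: Proceedings of the 30th International Conference on Machine Learning (2013)
15. Wang, P.-W., Lee, C.-p., Lin, C.-J.: The common-directions method for regularized empirical risk minimization. J. Mach. Learn. Res. **20**(58), 1–49 (2019)
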